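\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\abspe}{\mbox{\textsf{Abs-PE}}\xspace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\title{Pacing Equilibria up to Tie-Breaking under Opponent Inverse Monotonicity:
An Elementary Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Platforms keep buyers within budget by multiplying their bids by pacing multipliers.
Afiouni and Kroer (2026) showed that, with bounded valuations and a compact outcome space, an individually rational mechanism has a pacing equilibrium under a suitable tie-breaking rule, provided that no buyer's payment rises when her opponents bid more. Their proof smooths the mechanism with random noise, establishes regularity of the smoothed payments, constructs a greatest budget-feasible vector, and then removes the noise.

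We give a short proof of the same theorem that uses nothing beyond compactness in Euclidean space. Among budget-feasible lotteries over neighboring points of a finite grid of pacing vectors, take one that maximizes the expected sum of the multipliers. A single transfer of probability mass shows that it paces no buyer unnecessarily. Refining the grid yields the equilibrium together with its tie-breaking rule. The proof needs no smoothing, lattice structure, or fixed-point theorem, and it dispenses with the original model's two regularity conditions at zero bids.
\end{abstract}

\section{Introduction}\label{sec:intro}

An advertiser typically gives a platform her values and a budget, and lets the platform bid for her. Under \emph{multiplicative pacing}, the platform scales all of her bids by one number in $[0,1]$. Since each buyer's spending depends on everyone's bids, these numbers have to be chosen jointly. A \emph{pacing equilibrium} is a choice under which nobody overspends and everyone whose bids are reduced spends her whole budget.

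Such equilibria exist in markets of first-price or second-price single-item auctions when tied items can be split \citep{conitzer-first,conitzer-second}. The main result of \citet[Theorem~4]{ak} extends existence from first-price auctions to abstract mechanisms with arbitrary allocation rules. Its key hypothesis is \emph{opponent inverse monotonicity}: a buyer pays weakly less when the others raise their bids. The conclusion holds for an appropriate choice of tie-breaking.

If payments are continuous, the reason for existence is easy to see. Take a budget-feasible pacing vector with the largest sum of multipliers. If a paced buyer had money left, her multiplier could be raised slightly without pushing anyone over budget. The difficulty is that payments can jump, so that every increase, however small, breaks her budget. Afiouni and Kroer restore continuity by perturbing the bids, and much of their proof is the analysis of the perturbed mechanism. This leads to the question we address:
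\begin{quote}
\textit{Can the maximality argument be run directly on a discontinuous mechanism?}
\end{quote}
It can. Instead of raising a multiplier \emph{by a small amount}, we raise it by one grid step \emph{with a small probability}. Expected payments are linear in this probability, however irregular the mechanism is.

\subsection{Contributions}

\subsubsection{A direct proof of existence.}
We reprove the theorem of \citet{ak} in full: with bounded valuations and a compact outcome space, every individually rational mechanism satisfying opponent inverse monotonicity has a pacing equilibrium under some tie-breaking rule (Theorem~\ref{thm:existence}). The statement is theirs, and our contribution is the proof. It consists of one finite-dimensional maximization (Proposition~\ref{prop:grid}) and one convergent subsequence. Appendix~\ref{app:existence} gives both steps completely.

The original proof reaches its limiting step through six intermediate results \citep[Lemmas~3--4 and Propositions~3--6]{ak}. These are join-closure, continuity of the smoothed mechanism via total variation distance, a log-Lipschitz estimate, compactness of the smoothed feasible set, existence of its greatest element, and the equilibrium property of that element. We keep the idea of the last one. Compactness becomes immediate, and the other four are not needed. The limit is also easier, because the outcome is a convex combination of $2^n$ points throughout, where $n$ is the number of buyers.

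\subsubsection{Fewer hypotheses and tools.}
Each stage of the proof evaluates the mechanism at finitely many bid profiles, so no measurability is required. We also do not use the two conditions that \citet{ak} impose at zero bids: invariance to zero bids, and continuity of payments as opponents' bids vanish. Finally, no fixed-point theorem is invoked. Monotonicity is what makes this possible: the same existence statement without it implies Brouwer's theorem (Proposition~\ref{prop:brouwer}).

\subsection{Implications for Platform Design}
The intermediate step has an operational meaning. Suppose that a platform stores multipliers with finite precision and enforces budgets in expectation. Under the hypotheses above, it can meet both equilibrium conditions exactly, at any precision, by a correlated randomization in which each buyer uses at most two adjacent multipliers. This is an existence statement, and we make no claim about computing the randomization efficiently.

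\subsection{Additional Related Literature}
The closest work is \citet{ak}, whose model and terminology we use. Their argument builds on \citet{conitzer-first}, who show that the greatest budget-feasible pacing vector in a first-price market is an equilibrium. To handle ties, Conitzer et al.\ shift small shares of tied items toward buyers with slack. Our transfer of probability is related to this step, but it acts on pacing vectors and so needs no information about allocations. The principle that an extremal feasible point is an equilibrium is much older. \citet{tamir} develops it for complementarity problems with Z-functions, and \citet{kuga} already proves existence of competitive equilibrium under weak gross substitutability without fixed points.

A second line of work obtains equilibria of discontinuous markets as limits. \citet{borgs} perturb bids in first-price auctions. \citet{babaioff} approximate truthful mechanisms by continuous ones, and theirs is the notion of tie-breaking adopted by Afiouni and Kroer. It is in the spirit of the endogenous sharing rules of \citet{simonzame}. Our final subsequence argument is of this standard kind. Recent existence proofs for autobidding in GSP and VCG auctions use smoothing and Brouwer's theorem \citep{dutting}, fixed points of circuits \citep{hansen}, or Kakutani's theorem \citep[Appendix~C.2]{huang}. Section~\ref{sec:fixed-point} compares our proof with that approach.

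Randomizing among nearby grid points is also a known device. \citet[Theorem~7]{fosterhart} use it for calibrated forecasting, and we borrow their term \emph{local}. They obtain a local distribution by interpolating on the grid and applying a fixed-point theorem. In a similar vein, the ascending auction of \citet{gargkapoor} sells each good at two adjacent price levels. Our observation is that, under opponent inverse monotonicity, the right local distribution is found by maximizing a linear function.

\section{Model}\label{sec:model}

We work in the setting of \citet{ak} and list only the features that we use. The buyers are $N=\{1,\dots,n\}$, and outcomes lie in a nonempty compact set $X\subseteq\mathbb R^d$. Valuations and bids belong to a set $V$ of functions $X\to\mathbb R_{\ge0}$, ordered pointwise. Buyer $i$ has a budget $B_i>0$ and a valuation $v_i\in V$ with values in $[0,\bar V]$, where $0<\bar V<\infty$. A \emph{pacing vector} $\alpha\in[0,1]^n$ induces the bid profile $\alpha\cdot v=(\alpha_1v_1,\dots,\alpha_nv_n)$, and all such profiles lie in $V^n$.

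A mechanism $\mathcal M=(x,p)$ assigns to each $b\in V^n$ an outcome $x(b)\in X$ and payments $p(b)\in\mathbb R^n_{\ge0}$. It is \emph{individually rational} if $p_i(b)\le b_i(x(b))$ for all $i$ and $b$. Writing $P_i(\alpha):=p_i(\alpha\cdot v)$, individual rationality gives
\begin{equation}\label{eq:ir}
0\le P_i(\alpha)\le\alpha_i\bar V .
\end{equation}

\begin{definition}[Pacing equilibrium]
A pacing vector $\alpha$ is a pacing equilibrium (\abspe) of $\mathcal M$ if the following hold for every buyer $i$:
\begin{itemize}
\item \emph{(Budget feasibility).} $p_i(\alpha\cdot v)\le B_i$.
\item \emph{(No unnecessary pacing).} $p_i(\alpha\cdot v)<B_i$ implies $\alpha_i=1$.
\end{itemize}
\end{definition}

At a discontinuity, the platform may randomize among the limits of nearby outcomes.

\begin{definition}[Tie-breaking; \citealp{babaioff,ak}]\label{def:tie}
Let $\hat x(b)$ be the set of all limits of $(x(b^t),p(b^t))$ along sequences $b^t\to b$, and let $\hat X(b):=\conv\hat x(b)$. A \emph{tie-breaking rule} for $\mathcal M$ is a pair $(x',p')$ with $(x'(b),p'(b))\in\hat X(b)$ for every $b$. An \abspe under this rule is defined as above, with $p'$ in place of $p$.
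\end{definition}

Constant sequences show that $(x(b),p(b))\in\hat X(b)$. The only other sequences in our existence proof have the form $\alpha^t\cdot v$ with $\alpha^t\to\alpha$. These converge uniformly on $X$, so convergence of bids may be read as either uniform or pointwise.

\section{Existence of \abspe}\label{sec:existence}

We proceed in two steps. We first meet the equilibrium conditions with a lottery on a finite grid, and then let the grid spacing tend to zero. Throughout this section, $\mathcal M$ is individually rational and satisfies the standing assumption of \citet{ak}.

\begin{assumption}[Opponent inverse monotonicity]\label{ass:mono}
For every buyer $i$, if $b_i'=b_i$ and $b_j'\ge b_j$ for all $j\ne i$, then $p_i(b')\le p_i(b)$.
\end{assumption}

\subsection{Local Lotteries}

For an integer $m\ge1$, let $G_m:=\{0,\frac1m,\dots,1\}^n$. A \emph{lottery} is a probability distribution $\mu$ on $G_m$. Buyer $i$'s expected payment under $\mu$ is the finite sum
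\[
P_i(\mu):=\sum_{\alpha\in G_m}\mu(\alpha)\,P_i(\alpha).
\]

\begin{definition}[Local and budget-feasible lotteries]
A lottery $\mu$ on $G_m$ is \emph{local} if $\|\alpha-\beta\|_\infty\le1/m$ for all $\alpha,\beta\in\supp\mu$. It is \emph{budget-feasible} if $P_i(\mu)\le B_i$ for all $i\in N$.
\end{definition}

\paragraph{Example.}
One good is sold by first-price auction to two buyers, each with value $1$ and budget $\frac14$, and ties go to buyer~1. There is no \abspe: budget feasibility forces both multipliers to be at most $\frac14$, and the loser is then paced while paying nothing. For even $m$, however, the local lottery with equal mass on $(\frac12,\frac12)$ and $(\frac12-\frac1m,\frac12)$ charges each buyer exactly $\frac14$. As $m\to\infty$, its two support points merge, and the lottery becomes a fair coin that breaks the tie at $(\frac12,\frac12)$.

\subsection{Equilibrium on a Grid}

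A lottery with the same equilibrium properties exists in general.

\begin{restatable}[Equilibrium in local lotteries]{proposition}{GridEquilibrium}\label{prop:grid}
Let $\mathcal M$ be individually rational and satisfy Assumption~\ref{ass:mono}. For every $m\ge1$, there is a local, budget-feasible lottery $\mu$ on $G_m$ such that, for every buyer $i$,
\[
P_i(\mu)<B_i\quad\Longrightarrow\quad\alpha_i=1\ \text{ for all }\alpha\in\supp\mu .
\]
\end{restatable}

The proof maximizes the expected sum of the multipliers over all local, budget-feasible lotteries. If a paced buyer had slack, we could take a support point where her multiplier is lowest and move a little of its mass one step up in her coordinate. Starting from her lowest multiplier preserves locality, and Assumption~\ref{ass:mono} protects the other buyers' budgets.

\subsection{Equilibrium of the Original Mechanism}

A local lottery has at most $2^n$ support points, and the distances between them vanish as $m\to\infty$. Along a subsequence, the lotteries of Proposition~\ref{prop:grid} therefore collapse to one pacing vector and a finite mixture of limit outcomes at that vector. Definition~\ref{def:tie} permits such a mixture.

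\begin{restatable}[Existence of \abspe]{theorem}{Existence}\label{thm:existence}
In the model of Section~\ref{sec:model}, let $\mathcal M$ be individually rational and satisfy Assumption~\ref{ass:mono}. For every profile of valuations and budgets, $\mathcal M$ has an \abspe under some tie-breaking rule.
\end{restatable}

\begin{remark}[Scope]
This is Theorem~4 of \citet{ak}, without their conditions at zero bids. As in their result, the tie-breaking rule may depend on the valuations and budgets. Their description of the smoothed equilibrium as a greatest element, and their results on uniqueness, revenue, and dynamics, are separate statements that we do not reprove.
\end{remark}

\section{Relationship to Fixed-Point Arguments}\label{sec:fixed-point}

Another route to existence is to seek a fixed point of the update $\alpha_i\mapsto\alpha_i+B_i-p_i$, clipped to $[0,1]$, jointly with a choice of tie-breaking. \citet{hansen} and \citet{huang} use updates of this type for specific auctions. For an abstract mechanism, one would check that the tie-breaking correspondence has a closed graph, which is a limiting argument comparable to our second step, and then appeal to Kakutani's theorem. Our proof replaces that theorem with the transfer of mass in Proposition~\ref{prop:grid}.

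The fixed-point route has the advantage of not using Assumption~\ref{ass:mono}. For the same reason, its topological content cannot be removed, as the following observation in the style of \citet{uzawa} shows. It plays no part in the proof of Theorem~\ref{thm:existence}.

\begin{restatable}[Fixed points as pacing equilibria]{proposition}{Brouwer}\label{prop:brouwer}
Let $Q=[\frac12,1]^n$ and let $f:Q\to Q$ be continuous. There are valuations, budgets, and an individually rational mechanism, not necessarily satisfying Assumption~\ref{ass:mono}, whose pacing equilibria under any tie-breaking rule are exactly the fixed points of $f$.
\end{restatable}

Thus any existence proof that covers all individually rational mechanisms also proves Brouwer's theorem.

\section{Conclusion}

For individually rational mechanisms with opponent inverse monotonicity, bounded valuations, and a compact outcome space, pacing equilibria exist up to tie-breaking for the same reason as in the continuous case: a paced buyer with money left can be made to bid more without breaking any budget. Discontinuities only change how the increase is made small. Once it is made small in probability, the mechanism needs no regularization, and the probabilities themselves become the tie-breaking rule.

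\begin{thebibliography}{99}

\bibitem[Afiouni and Kroer(2026)]{ak}
S.~Afiouni and C.~Kroer.
Pacing equilibria in abstract mechanisms.
arXiv:2609.27285, 2026.

\bibitem[Babaioff et~al.(2021)]{babaioff}
M.~Babaioff, R.~Cole, J.~Hartline, N.~Immorlica, and B.~Lucier.
Non-quasi-linear agents in quasi-linear mechanisms.
In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2021. arXiv:2012.02893.

\bibitem[Borgs et~al.(2007)]{borgs}
C.~Borgs, J.~Chayes, N.~Immorlica, K.~Jain, O.~Etesami, and M.~Mahdian.
Dynamics of bid optimization in online advertisement auctions.
In \emph{International World Wide Web Conference (WWW)}, 2007.

\bibitem[Conitzer et~al.(2022a)]{conitzer-first}
V.~Conitzer, C.~Kroer, D.~Panigrahi, O.~Schrijvers, N.~E. Stier-Moses, E.~Sodomka, and C.~A. Wilkens.
Pacing equilibrium in first price auction markets.
\emph{Management Science}, 68(12), 2022. arXiv:1811.07166.

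\bibitem[Conitzer et~al.(2022b)]{conitzer-second}
V.~Conitzer, C.~Kroer, E.~Sodomka, and N.~E. Stier-Moses.
Multiplicative pacing equilibria in auction markets.
\emph{Operations Research}, 70(2), 2022.

\bibitem[D\"utting et~al.(2026)]{dutting}
P.~D\"utting, Y.~Li, R.~Paes~Leme, K.~Spendlove, and Y.~Teng.
Autobidding equilibria in sponsored shopping.
arXiv:2602.21966, 2026.

\bibitem[Foster and Hart(2021)]{fosterhart}
D.~P. Foster and S.~Hart.
Forecast hedging and calibration.
\emph{Journal of Political Economy}, 129(12), 2021. arXiv:2210.07169.

\bibitem[Garg and Kapoor(2006)]{gargkapoor}
R.~Garg and S.~Kapoor.
Auction algorithms for market equilibrium.
\emph{Mathematics of Operations Research}, 31(4):714--729, 2006.

\bibitem[Hansen et~al.(2026)]{hansen}
K.~A. Hansen, Y.~Li, and X.~Nie.
Complexity of autobidding equilibria in GSP sponsored shopping.
arXiv:2610.13716, 2026.

\bibitem[Huang et~al.(2026)]{huang}
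Y.~Huang, Z.~Liu, Y.~Yan, and Z.~Wang.
Computing autobidding equilibria in VCG auctions.
arXiv:2612.45003, 2026.

\bibitem[Kuga(1965)]{kuga}
K.~Kuga.
Weak gross substitutability and the existence of competitive equilibrium.
\emph{Econometrica}, 33(3):593--599, 1965.

\bibitem[Simon and Zame(1990)]{simonzame}
L.~K. Simon and W.~R. Zame.
Discontinuous games and endogenous sharing rules.
\emph{Econometrica}, 58(4):861--872, 1990.

\bibitem[Tamir(1974)]{tamir}
A.~Tamir.
Minimality and complementarity properties associated with Z-functions and M-functions.
\emph{Mathematical Programming}, 7:17--31, 1974.

\bibitem[Uzawa(1962)]{uzawa}
H.~Uzawa.
Walras' existence theorem and Brouwer's fixed-point theorem.
\emph{Economic Studies Quarterly}, 13(1):59--62, 1962.

\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Missing Proofs from Section~\ref{sec:existence}}\label{app:existence}

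\subsubsection{Proof of Proposition~\ref{prop:grid}}
\GridEquilibrium*
\begin{proof}
View lotteries as points of the probability simplex in $\mathbb R^{G_m}$. Budget feasibility is a system of weak linear inequalities, and locality says that $\mu(\alpha)\mu(\beta)=0$ whenever $\|\alpha-\beta\|_\infty>1/m$. The local, budget-feasible lotteries thus form a compact set, which contains the point mass at $0$ by~\eqref{eq:ir}. Let $\mu$ maximize $\mathbb E_{\alpha\sim\mu}[\alpha_1+\dots+\alpha_n]$ over this set.

Suppose that $P_i(\mu)<B_i$, and choose $\beta\in\supp\mu$ with $\beta_i$ smallest. We must show that $\beta_i=1$. If not, then $\beta':=\beta+e_i/m$ lies in $G_m$, where $e_i$ is the $i$th unit vector. Form $\mu'$ from $\mu$ by moving mass
\[
\varepsilon:=\min\bigl\{\mu(\beta),\ (B_i-P_i(\mu))/\bar V\bigr\}>0
\]
from $\beta$ to $\beta'$.
\begin{itemize}
\item \emph{$\mu'$ is local.} The only possible new support point is $\beta'$. Every $\alpha\in\supp\mu$ has $\beta_i\le\alpha_i\le\beta_i+1/m$, so $|\alpha_i-\beta'_i|\le1/m$. In all other coordinates, $\beta'$ agrees with $\beta\in\supp\mu$.
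\item \emph{$\mu'$ is budget-feasible.} Buyer $j$'s expected payment changes by $\varepsilon\,(P_j(\beta')-P_j(\beta))$. For $j\ne i$, this is at most $0$ by Assumption~\ref{ass:mono}. For $j=i$, it is at most $\varepsilon\bar V\le B_i-P_i(\mu)$ by~\eqref{eq:ir}.
\end{itemize}
But the objective is larger by $\varepsilon/m$ at $\mu'$ than at $\mu$, a contradiction.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:existence}}
\Existence*
\begin{proof}
For each $m$, let $\mu_m$ be a lottery given by Proposition~\ref{prop:grid}. By locality, each coordinate takes at most two values on $\supp\mu_m$. We can therefore list the support as $\alpha^{m,1},\dots,\alpha^{m,2^n}$, with probabilities $\lambda^{m,1},\dots,\lambda^{m,2^n}$, repeating a support point with probability zero if necessary. Set
\[
z^{m,k}:=\bigl(x(\alpha^{m,k}\cdot v),\ p(\alpha^{m,k}\cdot v)\bigr)\in X\times[0,\bar V]^n .
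\]
By compactness, there is a subsequence of $m$ along which $\alpha^{m,1}\to\alpha^*$ and, for every $k$, $\lambda^{m,k}\to\lambda^k$ and $z^{m,k}\to z^k$. Locality gives $\alpha^{m,k}\to\alpha^*$ for every $k$. Hence $z^k\in\hat x(\alpha^*\cdot v)$, and since the $\lambda^k$ are nonnegative and sum to one,
\[
(x^*,p^*):=\sum_{k=1}^{2^n}\lambda^kz^k\in\hat X(\alpha^*\cdot v).
\]
Selecting $(x^*,p^*)$ at $\alpha^*\cdot v$, and leaving $\mathcal M$ unchanged elsewhere, is thus a tie-breaking rule.

Along the subsequence, $p_i^*=\lim P_i(\mu_m)\le B_i$. If $p_i^*<B_i$, then eventually $P_i(\mu_m)<B_i$, so $\alpha_i^{m,1}=1$ by Proposition~\ref{prop:grid}, and hence $\alpha_i^*=1$. So $\alpha^*$ is an \abspe under this rule.
\end{proof}

\subsection{Missing Proofs from Section~\ref{sec:fixed-point}}

\subsubsection{Proof of Proposition~\ref{prop:brouwer}}
\Brouwer*
\begin{proof}
Let $X$ be a single point, so that bids are numbers in $V=\mathbb R_{\ge0}$. Let $\pi$ clip each coordinate to $[\frac12,1]$, and set
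\[
v_i=1,\qquad B_i=\tfrac12,\qquad p_i(b)=\frac{b_i}{2f_i(\pi(b))}.
\]
The mechanism is individually rational because $f_i\ge\frac12$. It is continuous, so its only tie-breaking rule is the mechanism itself.

At an \abspe $\alpha$, budget feasibility reads $\alpha_i\le f_i(\pi(\alpha))$. A strict inequality would force $\alpha_i=1$, contradicting $f_i\le1$. Hence $\alpha=f(\pi(\alpha))\in Q$, so $\pi(\alpha)=\alpha$ and $f(\alpha)=\alpha$. Conversely, at a fixed point of $f$, every buyer pays exactly her budget.
\end{proof}

\end{document}
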